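# THE GMRES METHOD AND TRUST REGIONS FOR LARGE SCALE MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method can be stopped at the boundary of a trust region because its iterates increase in norm. This property depends on symmetry. We show that for every real matrix with positive semidefinite symmetric part, the GMRES iterates increase in norm up to the factor $\frac12\big(\frac{1+\sqrt5}{2}\big)^{5/2}=1.665\ldots$. The factor is best possible, and it holds in every dimension and for every symmetric positive definite preconditioner. For the same matrices, the step truncated at the boundary achieves a fixed fraction of the decrease in squared residual given by the exact solution of the trust region variational inequality. For smooth monotone equations $F(x)=0$ we obtain a safeguarded trust region method that needs neither transposes nor shifted systems and drives the gradient of $\|F\|^2$ to zero. With suitable tolerances it converges superlinearly if a limit point is a zero, possibly nonisolated, at which a local error bound holds. All results concern exact arithmetic and GMRES without restarts.

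**Key words.** monotone equations, locally constrained steps, GMRES, nonisolated solutions

## 1. Introduction.

Many large systems of equations $F(x)=0$ are monotone without being the gradient equations of a function. Examples are convex-concave saddle point problems, equilibrium models, and discretized convection-diffusion equations. The Jacobian $B$ of such a system is in general nonsymmetric, but it is *monotone*:

$$(Bv,v)\ge0\quad\text{for all }v\in\mathbb R^n. \tag{1.1}$$

Newton's method replaces $F$ by a linear model $g+Bp$, where $g\ne0$, and the model is reliable only for short steps. Let $C$ be symmetric positive definite and put $\|p\|_C^2=(p,Cp)$. The trust region problem for the model is the variational inequality

$$\|p\|_C\le\delta,\qquad (g+Bp,\,z-p)\ge0\quad\text{whenever }\|z\|_C\le\delta. \tag{1.2}$$

A solution exists, and $p(\delta)$ will denote any solution. A feasible $p$ solves (1.2) exactly when

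$$(B+\alpha C)p=-g,\qquad \alpha\ge0,\qquad \alpha(\delta-\|p\|_C)=0. \tag{1.3}$$

For symmetric $B$ this is the usual convex trust region problem. Shifted systems as in (1.3) are also the basic step of proximal Newton methods for monotone equations [7]. We measure a step by

$$\psi(p)=\|g+Bp\|_{C^{-1}}^2 .$$

When $B$ is symmetric there is no need to solve (1.3) for several values of $\alpha$. Steihaug [12] proved that the preconditioned conjugate gradient iterates for $Bp=-g$ increase in the norm $\|\cdot\|_C$, so the iteration can be stopped when it first reaches the boundary. Yuan [15] proved that for positive definite $B$ this step gives at least half of the optimal decrease of the quadratic model. Fong and Saunders [2] proved that the MINRES iterates also increase in norm for positive definite $B$. Liu and Roosta [6] extended this to symmetric $B$, up to the detection of nonpositive curvature.

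For nonsymmetric $B$, the methods of Brown and Saad [1] and Pawlowski et al. [8] first compute an inexact Newton step by a Krylov method such as GMRES [11], and then construct a dogleg curve. To stop the inner iteration itself at the boundary, one must know that a long iterate cannot be followed by a much shorter one. The Galerkin analogue of conjugate gradients fails this test. For $B=\begin{pmatrix}\varepsilon&1\\-1&\varepsilon\end{pmatrix}$ its first iterate has norm $\|g\|/\varepsilon$, while the solution has norm below $\|g\|$. For GMRES, the elementary bound on the ratio of an earlier to a later norm is the condition number of the preconditioned matrix. We know of no published bound on this ratio that is independent of conditioning.

We prove that under (1.1) the GMRES iterates satisfy

$$\|p_j\|_C\le\gamma\|p_k\|_C\quad(j\le k),\qquad \gamma=\tfrac12\phi^{5/2}=1.665\ldots,\quad \phi=\tfrac{1+\sqrt5}{2}, \tag{1.4}$$

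and that the curve through the iterates can replace the exact curve $p(\delta)$ at the cost of universal constants.

In § 2 we state the algorithm and prove (1.4). We also show that $\gamma$ is attained and that, apart from low order and low rank, only matrices with semidefinite symmetric part admit such a bound. In § 3 we prove a nonsymmetric counterpart of Yuan's theorem. In § 4 we use the step in a trust region method for $F(x)=0$, and in § 5 we prove fast convergence under a local error bound.

## 2. The basic algorithm.

The $k$th preconditioned GMRES iterate minimizes $\psi$ over the $k$th Krylov space of $C^{-1}B$ and $C^{-1}g$. If $C^{-1}=TT^T$, the substitution $p=Tp'$ replaces $(B,g,C)$ by $(T^TBT,T^Tg,I)$. It preserves (1.1), (1.2), $\psi$, the iterates and their norms. We therefore take $C=I$ in the algorithm and the proofs, and we write

$$b=-g,\qquad r(p)=b-Bp.$$

In the original variables an iteration needs one product with $B$ and one solve with $C$.

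We use the Orthodir form [14] of GMRES. Given $\Delta>0$ and $0\le\xi<1$, proceed as follows.

**Step 1:** Set $p_0=0$, $r_0=v=b$ and $i=1$.

**Step 2:** Compute $u=v-\sum_{l<i}(Bv,q_l)u_l$ and $q=Bv-\sum_{l<i}(Bv,q_l)q_l$. If

$$q=0, \tag{2.1}$$

terminate with $p=p_{i-1}$. Otherwise set $u_i=u/\|q\|$ and $q_i=q/\|q\|$.

**Step 3:** Set $c_i=(r_{i-1},q_i)$, $p_i=p_{i-1}+c_iu_i$ and $r_i=r_{i-1}-c_iq_i$.

**Step 4:** Terminate at the first point $p$ of the segment from $p_{i-1}$ to $p_i$, if there is one, at which

$$\|p\|=\Delta \tag{2.2}$$

or

$$\|r(p)\|\le\xi\|b\|. \tag{2.3}$$

**Step 5:** Set $v=q_i$, increase $i$ by one, and return to Step 2.

If Step 4 is omitted, the iterates are $p_0,\dots,p_m$, where $m$ is the largest integer for which $Bb,\dots,B^mb$ are linearly independent. The polygon through these points is the *GMRES curve*. Its $k$th *leg* consists of the points

$$p=p_{k-1}+\omega c_ku_k,\qquad 0<\omega\le1. \tag{2.4}$$

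For $k\le m$, the vectors $u_1,\dots,u_k$ are a basis of $K_k=\operatorname{span}\{b,\dots,B^{k-1}b\}$. The vectors $q_i=Bu_i$, $i\le k$, are an orthonormal basis of $W_k=BK_k$, and $c_i=(b,q_i)$. At the point (2.4) we have $\psi(p)=\|r_k\|^2+(1-\omega)^2c_k^2$. Thus $\psi$ decreases strictly along every leg of positive length.

The central result is the following.

**THEOREM 2.1.** *Let $B$ be monotone. If $p$ precedes $y$ on the GMRES curve, then*

$$\|p\|_C\le\gamma\|y\|_C\qquad\text{and}\qquad(p,Cy)\ge0 .$$

*The constant $\gamma$ in (1.4) is attained with $n=2$.*

The proof in [12] rests on the fact that any two conjugate gradient steps have a positive inner product. This also implies that shortening or reversing some of the steps never increases the norm of their sum. That stronger property survives as well, up to a constant.

**THEOREM 2.2.** *Let $B$ be monotone and $k\le m$. For all $\varepsilon_1,\dots,\varepsilon_k\in[-1,1]$,*

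$$\Big\|\sum_{i=1}^k\varepsilon_i(p_i-p_{i-1})\Big\|_C\le30\|p_k\|_C .$$

The next theorem shows that semidefiniteness is the right hypothesis. Replacing $(B,g)$ by $(-B,-g)$ does not change the iterates, so Theorem 2.1 also covers a negative semidefinite symmetric part.

**THEOREM 2.3.** *Let $n\ge3$ and $\operatorname{rank}B\ge2$, and let $B+B^T$ be indefinite. For every $\Gamma>0$ there are $C$ and $g$ such that $\|p_1\|_C>\Gamma\|p_2\|_C$.*

The proofs need some notation and a lemma. For monotone $B$ put

$$[u,v]=\tfrac12\big((Bu,v)+(u,Bv)\big),\qquad |v|_B^2=[v,v].$$

This form is positive semidefinite, so it satisfies the Cauchy–Schwarz inequality. For $v\in K_m$ let $\ell(v)$ be the coefficient of $b$ in the basis $b,\dots,B^{m-1}b$. Then

$$v-\ell(v)b\in W_{k-1}\quad\text{for }v\in K_k. \tag{2.5}$$

Let $S_k$ be the $k\times k$ matrix whose $(l,i)$ entry is $(u_i,q_l)$. It is monotone, since

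$$(S_ka,a)=\Big|\sum_i a_iu_i\Big|_B^2 . \tag{2.6}$$

For $\omega=1$, the determinant formula below is the known description of GMRES by harmonic Ritz values [3].

**LEMMA 2.4.** *Let $B$ be monotone, let $p$ be the point (2.4), and put $\Omega=\operatorname{diag}(1,\dots,1,\omega)$. Write $p=X(B)b$ with $\deg X<k$, and put $R(\lambda)=1-\lambda X(\lambda)$, so that $r(p)=R(B)b$. Then*

$$(v,r(p))=\ell(v)(b,r(p))\quad(v\in K_k),\qquad (b,r(p))=\|r_k\|^2+(1-\omega)c_k^2, \tag{2.7}$$

$$R(\lambda)=\det(I-\lambda S_k\Omega),\qquad \ell(p)=\operatorname{tr}(S_k\Omega). \tag{2.8}$$

*The polynomial $R(-s)$ has nonnegative coefficients. If $y$ equals or follows $p$ on the curve, then*

$$(y,r(p))\ge\ell(p)(b,r(p))+|y-p|_B^2 . \tag{2.9}$$

*Proof.* We have $r(p)=r_k+(1-\omega)c_kq_k\perp W_{k-1}$. Together with (2.5) this gives (2.7).

Consider the map on $W_k$ which sends $Bv$, $v\in K_k$, to the orthogonal projection of $v$ on $W_k$. Its matrix in the basis $q_1,\dots,q_k$ is $S_k$. It sends $B^ib$ to $B^{i-1}b$ for $2\le i\le k$, and it sends $Bb$ to $Bp_k$. In the basis $Bb,\dots,B^kb$ it is therefore a companion matrix, which gives the determinant formula for $\omega=1$. Both sides are affine in $\omega$, and at $\omega=0$ the formula is the one for $k-1$. Hence it holds for all $\omega$. The linear coefficient gives $\ell(p)$.

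The eigenvalues of a real monotone matrix have nonnegative real parts, and the nonreal ones occur in conjugate pairs. Hence the principal minors of $S_k$, and those of $S_k\Omega$, are nonnegative. The coefficients of $R(-s)$ are sums of these minors.

By (2.8), $\ell$ is nondecreasing along the curve. Put $e=y-p$, so that $Be=r(p)-r(y)$. Then

$$(y,r(p))=(p,r(p))+(e,Be)+(e,r(y)).$$

By (2.7) the first term is $\ell(p)(b,r(p))$, and the last is $\ell(e)(b,r(y))\ge0$. Q.E.D.

*Proof of Theorem 2.1.* The point $p$ is a convex combination of $y$ and of iterates preceding $y$. We may thus assume that $p=p_j$ with $j\ge1$, and that $y$ lies on a later leg. Put

$$r=r_j,\qquad\rho=\|r\|,\qquad t=\ell(p),\qquad e=y-p.$$

If $\rho=0$ then $y=p$, so assume $\rho>0$.

By Lemma 2.4, $R(\lambda)=1-t\lambda+\sigma\lambda^2-\cdots$ with $t,\sigma\ge0$. The polynomial $X-tR$ has degree at most $j$, constant term zero, and linear coefficient $t^2-\sigma$. Hence

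$$p=tr+Bu,\qquad u\in K_j,\qquad \ell(u)=t^2-\sigma\le t^2 .$$

The two terms of $p$ are orthogonal. Put

$$a=t\rho,\qquad \nu=\|Bu\|,\qquad h=|e|_B^2/\rho,$$

so that $\|p\|^2=a^2+\nu^2$. We bound from below the components of $y$ along $r$ and $Bu$.

From (2.9),

$$(y,r)/\rho\ge a+h. \tag{2.10}$$

The symmetric part of $S_j$ is positive semidefinite with trace $t$, so (2.6) gives $|u|_B^2\le t\nu^2$. By (2.7) we have $0\le(b,r(y))\le\rho^2$ and

$$(Be,u)=\ell(u)\big(\rho^2-(b,r(y))\big)\le t^2\rho^2=a^2 .$$

Consequently

$$(y,Bu)=\nu^2+2[e,u]-(Be,u)\ge\nu^2-2\nu\sqrt{ah}-a^2 . \tag{2.11}$$

Adding $a$ times (2.10) to (2.11), we get $(y,p)\ge(\nu-\sqrt{ah})^2\ge0$.

If $\nu\le a$, then (2.10) gives $\|p\|^2\le2\|y\|^2\le\gamma^2\|y\|^2$. If $a=0$, then (2.11) gives $\|p\|\le\|y\|$. In the remaining case, scale $b$ so that $a=1<\nu$, and put $w=\sqrt h$. By Bessel's inequality,

$$\|y\|^2\ge(1+w^2)^2+\max\{0,\ \nu-\nu^{-1}-2w\}^2 .$$

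The right side is convex in $w$. Write $\nu=\zeta^{3/2}$ and $w_0=\zeta^{1/2}-\zeta^{-1/2}>0$. Then $\nu-\nu^{-1}-2w_0=w_0(1+w_0^2)$. So the derivative vanishes at $w_0$, and the minimum is $(1+w_0^2)^3=(\zeta-1+\zeta^{-1})^3$. Therefore

$$\frac{\|p\|^2}{\|y\|^2}\le\frac{1+\zeta^3}{(\zeta-1+\zeta^{-1})^3}=\frac{\zeta^3(1+\zeta)}{(\zeta^2-\zeta+1)^2}.$$

The derivative of the last expression has the sign of $1+\zeta-\zeta^2$. Its maximum is at $\zeta=\phi$ and equals $\phi^5/4=\gamma^2$.

For equality take

$$B=\begin{pmatrix}1&-1\\3&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&\phi^3\end{pmatrix},\qquad g=-\begin{pmatrix}1\\\phi^3\end{pmatrix}.$$

Here $(Bv,v)=(v_1+v_2)^2$, and

$$4p_1=\phi^3(1,1)^T,\qquad 4p_2=(1+\phi^3,\ \phi^3-3)^T.$$

Since $1+\phi^3=2\phi^2$ and $\phi^3-3=2/\phi$, we find $\|4p_1\|_C^2=2\phi^8$ and $\|4p_2\|_C^2=8\phi^3$. The ratio is $\gamma^2$. Q.E.D.

*Proof of Theorem 2.2.* For $i\le k$ put

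$$h_i=|u_i|_B^2=\ell(u_i)c_i,\qquad t_i=h_1+\dots+h_i=\ell(p_i),\qquad t_0=0 .$$

In this proof only, put $c_{k+1}=\|r_k\|$, $h_{k+1}=0$ and $t_{k+1}=t_k$. Let $q_{k+1}=r_k/\|r_k\|$, or $q_{k+1}=0$ if $r_k=0$. Then $K_k$ lies in the span of $q_1,\dots,q_{k+1}$. We first show that

$$E^2:=\sum_{l=1}^{k+1}c_l^2t_l^2\le8\|p_k\|^2 . \tag{2.12}$$

The midpoint of leg $j$ has residual $\bar r_j=\frac12c_jq_j+\sum_{l>j}c_lq_l$, and the value of $\ell$ there is $\bar t_j=\frac12(t_{j-1}+t_j)$. By (2.9),

$$(p_k,\bar r_j)\ge\bar t_j\Big(\tfrac12c_j^2+\sum_{l>j}c_l^2\Big).$$

Multiply by $h_j$ and sum over $j\le k$. Since $h_j\bar t_j=\frac12(t_j^2-t_{j-1}^2)$, we obtain

$$\Big(p_k,\sum_lc_l\bar t_lq_l\Big)\ge Q:=\tfrac14\sum_lc_l^2(t_{l-1}^2+t_l^2).$$

The left side is at most $\|p_k\|\sqrt{2Q}$. Hence $Q\le2\|p_k\|^2$, and (2.12) follows.

Let $p^\varepsilon=\sum_{i\le k}\varepsilon_ic_iu_i$. By (2.5), $(u_i,q_l)=\ell(u_i)c_l$ for $i\le l$. For $i>l$ it follows that $(u_i,q_l)=2[u_i,u_l]-\ell(u_l)c_i$. Thus $(p^\varepsilon,q_l)=U_l^\varepsilon+2V_l^\varepsilon-Z_l^\varepsilon$, where

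$$U_l^\varepsilon=c_l\sum_{i\le l}\varepsilon_ih_i,\qquad V_l^\varepsilon=\sum_{i>l}\varepsilon_ic_i[u_i,u_l],\qquad Z_l^\varepsilon=\ell(u_l)\sum_{i>l}\varepsilon_ic_i^2 .$$

Here $i\le k$ in all sums, and $V_{k+1}^\varepsilon=Z_{k+1}^\varepsilon=0$.

Clearly $\|U^\varepsilon\|\le E$. With $G_l=\sum_{i\ge l}|c_i|\sqrt{h_i}$ we have $|V_l^\varepsilon|\le\sqrt{h_l}\,G_l$. Summation by parts, as in the usual proof of Hardy's inequality, gives

$$\sum_{l\le k}h_lG_l^2=\sum_{l\le k}t_l(G_l^2-G_{l+1}^2)\le2\sum_{l\le k}t_l|c_l|\sqrt{h_l}\,G_l\le2E\Big(\sum_{l\le k}h_lG_l^2\Big)^{1/2}.$$

So $\|V^\varepsilon\|\le2E$. Each $|Z_l^\varepsilon|$ is largest when all $\varepsilon_i=1$, and in that case $p^\varepsilon=p_k$. Hence $\|Z^\varepsilon\|\le\|p_k\|+5E$. Altogether,

$$\|p^\varepsilon\|\le\|p_k\|+10E\le(1+10\sqrt8)\|p_k\|\le30\|p_k\|.$$

Q.E.D.

*Proof of Theorem 2.3.* Since $\operatorname{rank}B\ge2$, the polynomial $(Bu,v)$ in the entries of $u$ and $v$ is irreducible. It divides neither of the nonzero polynomials $(Bu,u)$ and $(Bv,v)$. Hence

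$$(Bu,u)(Bv,v)-(Bu,v)(Bv,u)$$

is not identically zero. It is therefore nonzero at some pair in the nonempty open set where $(Bu,u)>0>(Bv,v)$. Scale this pair so that $(Bu,u)=1$ and $(Bv,v)=-1$. Then $B_2=(u\ v)^TB(u\ v)$ is nonsingular with trace zero.

Complete $u,v$ to a basis by $w_3,\dots,w_n$, and put $T=(u\ \ v\ \ \epsilon w_3\ \cdots\ \epsilon w_n)$ and $C=(TT^T)^{-1}$. As $\epsilon\to0$, the matrix $T^TBT$ tends to $B_2\oplus0$.

Choose $b'\in\mathbb R^2$ which is not an eigenvector of $B_2$ and has $(B_2b',b')\ne0$. Apply GMRES to $B_2\oplus0$ with right side $(b',\beta,0,\dots,0)$. The polynomials of the first two iterates are those for $(B_2,b')$. So only the third component of $p_j$ depends on $\beta$, and it equals $\ell(p_j)\beta$. Now

$$\ell(p_1)=\frac{(B_2b',b')}{\|B_2b'\|^2}\ne0,\qquad \ell(p_2)=\operatorname{tr}B_2^{-1}=0 .$$

Hence $\|p_1\|>\Gamma\|p_2\|$ for large $\beta$. The first two iterates depend continuously on the matrix as long as $W_2$ has dimension two. The inequality therefore persists for small $\epsilon>0$. Q.E.D.

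Theorem 2.1 makes the rule (2.2) a certificate. For monotone $B$, the equation $Bv=0$ implies $|v|_B=0$ and hence $B^Tv=0$. So the null space of $B$ is the orthogonal complement of its range. If $Bp=-g$ is solvable, the Krylov spaces lie in the range, where $B$ is invertible, and the curve ends at the solution of least norm. After termination by (2.2), every solution therefore has norm at least $\Delta/\gamma>0.6\Delta$.

The proofs of Theorems 2.1 and 2.2 use (1.1) only on the Krylov space involved. For an arbitrary real $B$, both theorems hold on the first $k$ legs whenever $S_k+S_k^T$ is positive semidefinite. This condition corresponds to the curvature test in [12].

## 3. Comparison with the exact step.

We now compare the GMRES curve with the solutions of (1.2).

**THEOREM 3.1.** *Let $B$ be monotone.*

(a) *For every $\delta>0$ we have $\psi(p_m)\le\psi(p(\delta))$. Every point $p$ of the GMRES curve with $\psi(p)>\psi(p(\delta))$ satisfies $\|p\|_C^2\le180\,\delta^2$.*

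(b) *If the algorithm returns $p$ by (2.1) or (2.2), then*

$$\psi(p)\le\psi\big(p(\Delta/14)\big) \tag{3.1}$$

*and*

$$\psi(0)-\psi(p)\ge\tfrac1{180}\big(\psi(0)-\psi(p(\Delta))\big). \tag{3.2}$$

For $s>0$ put

$$z_s=(B+sI)^{-1}b,\qquad N_s=B(B+sI)^{-1},$$

so that $r(z_s)=sz_s$. Writing $v=(B+sI)w$, and arguing in the same way with $B^T$, we see that

$$\max\{\|N_sv\|^2,\|N_s^Tv\|^2\}\le(N_sv,v)\le\|v\|^2,\qquad\|(B+sI)^{-1}\|\le1/s. \tag{3.3}$$

The derivative of $s^2N_s$ is $s(N_s+N_s^2)$, and (3.3) gives $|(N_s^2v,v)|\le(N_sv,v)$. Hence

$$s^2(N_sv,v)\ \text{ is nondecreasing in }s. \tag{3.4}$$

The main work is in the next lemma. The vectors $y_s$ in its proof are the shifted iterates with collinear residuals of Frommer and Glässner [4], here taken at an arbitrary point of a leg.

**LEMMA 3.2.** *Let $B$ be monotone and $\alpha>0$. If $p$ lies on the GMRES curve and $\rho:=\|r(p)\|\ge\alpha\|z_\alpha\|$, then $\alpha^2\|p\|^2\le180\rho^2$.*

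*Proof.* Dividing $B$ by $\alpha$ multiplies the curve by $\alpha$ and leaves the residuals unchanged. We may therefore take $\alpha=1$. Assume $p\ne0$, write $p$ as in (2.4), and use the notation of Lemma 2.4. Put

$$r=r(p),\qquad \kappa_s=1/R(-s)\in(0,1],\qquad\nu_s=(N_sr,r),\qquad\beta=(Bp,r)=\omega(1-\omega)c_k^2 .$$

Abbreviate $z=z_1$ and $\kappa=\kappa_1$. We first bound $\kappa$ from below, and then bound $\|p\|$ in terms of $\kappa$.

The polynomial $Y_s(\lambda)=(1-\kappa_sR(\lambda))/(\lambda+s)$ has degree less than $k$, and

$$\lambda(Y_s-\kappa_sX)=1-\kappa_s-sY_s .$$

Thus $y_s=Y_s(B)b$ satisfies

$$(B+sI)y_s=b-\kappa_sr,\qquad y_s-\kappa_sp\in K_{k-1}. \tag{3.5}$$

It follows that $N_sb=By_s+\kappa_sN_sr$. Since $r\perp W_{k-1}$, we obtain

$$(N_sb,r)=\kappa_s(\beta+\nu_s)\ge0 . \tag{3.6}$$

Now $z=b-N_1b$, $(b,r)=\rho^2+\beta$ and $\|z\|\le\rho$. Hence (3.6) gives

$$\|z-r\|^2+2(1-\kappa)\beta\le2\kappa\nu_1\le2\kappa\rho^2 . \tag{3.7}$$

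In particular,

$$(1-\kappa)(\beta+\nu_1)\le\nu_1,\qquad(1-\kappa)(b,r)\le\rho^2 . \tag{3.8}$$

We claim that $\kappa>2/25$. Suppose not, and take $s=3/2$. The resolvent identity gives $N_sz=2(N_1b-N_sb)$. By (3.3) and (3.6),

$$\nu_s=(r-z,N_s^Tr)+(N_sz,r)\le\|r-z\|\sqrt{\nu_s}+2\kappa(\beta+\nu_1).$$

From (3.4) we have $\nu_1\le\frac94\nu_s$. With (3.7) and (3.8) this yields

$$\nu_s\le\Big(\frac32\sqrt{2\kappa}+\frac92\,\frac{\kappa}{1-\kappa}\Big)\nu_s\le\Big(\frac35+\frac9{23}\Big)\nu_s .$$

The last factor is less than one, so $\nu_s=\nu_1=0$. Then $Br=0$ by (3.3), and $z=r$ by (3.7). Hence $b=(B+I)z=r$ and $Bb=0$, which contradicts $p\ne0$. This proves the claim.

Put $S=S_k$, $c=(c_1,\dots,c_k)^T$ and $t=\ell(p)$. The numbers $(p,q_l)$, $l\le k$, form the vector $a=S\Omega c$. By (2.5), $a_k=tc_k$, and the part of $p$ orthogonal to $W_k$ is $tr_k$. Thus, by (2.7),

$$\|p\|^2=t^2\|r_k\|^2+\|a\|^2=t^2(b,r)+\|\Omega^{1/2}a\|^2 . \tag{3.9}$$

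Since $R(-s)$ has nonnegative coefficients, $t\le R(-1)-1=(1-\kappa)/\kappa$. From (3.8),

$$t^2(b,r)\le\kappa^{-1}(\kappa^{-1}-1)\rho^2\le144\rho^2 . \tag{3.10}$$

For the other term in (3.9), write $y_1=\sum_i(\Omega\eta)_iu_i$ with $\eta\in\mathbb R^k$. The second relation in (3.5) says that $\eta_k=\kappa c_k$. Taking inner products of the first relation with $q_1,\dots,q_k$ gives

$$\Omega\eta+S\Omega\eta=c-\kappa(I-\Omega)c=c-(I-\Omega)\eta .$$

Hence $(I+S\Omega)\eta=c$ and $a=(I+S\Omega)(c-\eta)$. With $\hat S=\Omega^{1/2}S\Omega^{1/2}$, this reads

$$\Omega^{1/2}a=(I+\hat S)\,\Omega^{1/2}(c-\eta).$$

The matrix $\hat S$ is monotone, so all singular values of $I+\hat S$ are at least one. Their product is $R(-1)$ by (2.8). Therefore $\|I+\hat S\|\le1/\kappa$. Moreover,

$$\|\Omega^{1/2}(c-\eta)\|^2=\|B(p-y_1)\|^2+(1-\kappa)^2\beta,\qquad B(p-y_1)=z-r+\kappa N_1r .$$

The triangle inequality and (3.7) give

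$$\|\Omega^{1/2}(c-\eta)\|\le\big(\|z-r\|^2+(1-\kappa)^2\beta\big)^{1/2}+\kappa\rho\le(\sqrt{2\kappa}+\kappa)\rho .$$

Thus $\|\Omega^{1/2}a\|\le(\sqrt{2/\kappa}+1)\rho\le6\rho$. Inserting this and (3.10) in (3.9) proves the lemma. Q.E.D.

*Proof of Theorem 3.1.* Let $z^*=p(\delta)$ have the multiplier $\alpha$ in (1.3), so that $\psi(z^*)=\alpha^2\|z^*\|^2$. For $s>\alpha$, monotonicity gives

$$0\le(sz_s-\alpha z^*,\,z^*-z_s)\le(s\|z_s\|-\alpha\|z^*\|)(\|z^*\|-\|z_s\|).$$

Hence $\|z_s\|\le\|z^*\|\le\delta$. The continuous function $s\|z_s\|$ tends to $\|b\|$ as $s\to\infty$. It tends to $\alpha\|z^*\|$ as $s\downarrow\alpha$, by continuity if $\alpha>0$ and by the bound on $\|z_s\|$ if $\alpha=0$.

The vector $z_s$ is a polynomial in $B$ applied to $b$, so $Bz_s\in W_m$ and $\|r_m\|\le s\|z_s\|$. Letting $s\downarrow\alpha$ gives $\psi(p_m)\le\psi(z^*)$.

Let $p\ne0$ be a point of the curve with $\psi(p)>\psi(z^*)$. Since $\psi(p)<\|b\|^2$, there is $s>\alpha$ with $s\|z_s\|=\|r(p)\|$. Lemma 3.2 gives

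$$\|p\|^2\le180\|z_s\|^2\le180\,\delta^2 . \tag{3.11}$$

This proves (a). It also proves (b) for termination by (2.1). Since $14^2>180$, it proves (3.1) for termination by (2.2).

For (3.2) take $\delta=\Delta=\|p\|$. We may assume that $\psi(p)>\psi(z^*)$, and we choose $s$ as above. Define

$$\chi(\sigma)=\frac{\psi(0)-\psi(z_\sigma)}{\|z_\sigma\|^2}=\frac{\|b\|^2}{\|z_\sigma\|^2}-\sigma^2\ge0 .$$

Put $w=(B^T+\sigma I)^{-1}z_\sigma$. The derivative of $\|z_\sigma\|^2$ is $-2(w,z_\sigma)$. Since $(w,b)=\|z_\sigma\|^2$, we have

$$(w,z_\sigma)\ge\sigma\|w\|^2\ge\sigma\|z_\sigma\|^4/\|b\|^2 .$$

Hence $\chi'\ge0$. For $\alpha<\sigma<s$, (3.11) now yields

$$\psi(0)-\psi(p)=\chi(s)\|z_s\|^2\ge\frac{\chi(\sigma)\Delta^2}{180}\ge\frac{\psi(0)-\psi(z_\sigma)}{180}.$$

Let $\sigma\downarrow\alpha$. Q.E.D.

The constants in Theorems 2.2 and 3.1 are not claimed to be best possible. The comparison in (3.2) is with the solution of (1.2), and it does not extend to the minimizer of $\psi$ on the ball. For $B=\operatorname{diag}(0,1)$, $b=(1,\varepsilon)^T$ and $\Delta=\varepsilon$, that minimizer decreases $\psi$ by $\varepsilon^2$, while the truncated step decreases it by at most $2\varepsilon^3$.

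## 4. Convergence results.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. Fix a starting point $x_0$ and bounds $0<\underline\Delta\le\bar\Delta$. We take $C=I$ and assume:

**A.1.** $J(x)$ is monotone for every $x$.

**A.2.** There are $L,M>0$ such that, whenever $\|F(x)\|\le\|F(x_0)\|$ and $\|p\|\le\bar\Delta$,

$$\|J(x)\|\le L,\qquad\|F(x+p)-F(x)-J(x)p\|\le\tfrac12M\|p\|^2 .$$

Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\psi_k(p)=\|F_k+J_kp\|^2$. The method has the following steps.

**Step 1:** Choose $\eta,\bar\xi\in(0,1)$ and set $k=0$.

**Step 2:** If $J_kF_k=0$, stop. Otherwise choose $\Delta\in[\underline\Delta,\bar\Delta]$ and $\xi_k\in[0,\bar\xi]$.

**Step 3:** Compute $p$ by the algorithm of § 2 with $B=J_k$, $g=F_k$ and $\xi=\xi_k$. If (2.3) does not hold, also minimize $\psi_k$ within the trust region along each of the two lines spanned by $F_k$ and $J_kF_k$. Then let $p$ be the one of the three points with least $\psi_k$.

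**Step 4:** If

$$\|F_k\|^2-\|F(x_k+p)\|^2\ge\eta\big(\psi_k(0)-\psi_k(p)\big), \tag{4.1}$$

set $x_{k+1}=x_k+p$, increase $k$ by one and go to Step 2. Otherwise halve $\Delta$ and go to Step 3.

The two lines in Step 3 replace the Cauchy direction $J_k^TF_k$, which would require a transpose. After a rejection, the new truncated step lies on the part of the curve already computed, so no new products with $J_k$ are needed. By the remarks at the end of § 2, the method stops exactly when $J_k^TF_k=0$.

**THEOREM 4.1.** *Assume A.1 and A.2. At each iterate a step is accepted after finitely many reductions of $\Delta$, unless the method stops there. If the method never stops, then*

$$\lim_{k\to\infty}J_k^TF_k=0 .$$

*Proof.* Put $B=J_k$, $b=-F_k$ and $w=B^Tb\ne0$. Then

$$\|w\|^2=2[w,b]-(B^2b,b)\le2\sqrt L\,\|w\|\,|b|_B-(B^2b,b).$$

Hence either $(Bb,b)\ge\|w\|^2/(6L)$, or

$$-(B^2b,b)\ge(1-2/\sqrt6)\|w\|^2\ge\|w\|^2/6 .$$

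So one of the unit vectors $d=b/\|b\|$ and $d=-Bb/\|Bb\|$ satisfies

$$(Bd,b)\ge\sigma:=\frac{\|w\|^2}{6L\|b\|}.$$

A step of length $\min\{\Delta,\sigma/L^2\}$ along $d$ decreases $\psi_k$ by at least $\sigma\min\{\Delta,\sigma/L^2\}$. If instead (2.3) holds, the decrease is at least $(1-\bar\xi^2)\|w\|^2/L^2$.

The rest is the standard trust region argument; compare Powell [9]. The norms $\|F_k\|$ are nonincreasing. Fix $\epsilon>0$ and suppose that $\|J_k^TF_k\|\ge\epsilon$. By the bounds above and A.2, there are $\theta_1,\theta_2>0$, independent of $k$, such that for all $\Delta\le\bar\Delta$,

$$\psi_k(0)-\psi_k(p)\ge\theta_1\Delta,\qquad\big|\,\|F(x_k+p)\|^2-\psi_k(p)\big|\le\theta_2\Delta^2 .$$

Thus (4.1) holds whenever $\Delta\le\Delta_\epsilon:=(1-\eta)\theta_1/\theta_2$. A step is therefore accepted with $\Delta\ge\min\{\underline\Delta,\Delta_\epsilon/2\}$, and it reduces $\|F\|^2$ by at least a fixed positive amount. This can happen for only finitely many $k$. Q.E.D.

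The conclusion concerns stationary points of $\|F\|^2$. A limit point at which $J$ is singular need not be a zero of $F$.

## 5. Superlinear rate of convergence.

Near a nonisolated zero the Newton equation may have no solution, or only very long ones. Fast convergence under a local error bound is known for methods that regularize the equation. These include the Levenberg–Marquardt method [13] and shifted Newton methods [5], [16]. For minimization, Rebjock and Boumal [10] obtained every order below two with truncated conjugate gradients. Theorem 3.1 shows that for nonsymmetric monotone equations, truncation can replace the shift.

We add two assumptions.

**A.3.** The sequence $\{x_k\}$ is infinite and has a limit point $x^*$ with $F(x^*)=0$.

**A.4.** There is $K>0$ such that $\operatorname{dist}(x,F^{-1}(0))\le K\|F(x)\|$ for all $x$ in a ball $U$ centered at $x^*$.

**THEOREM 5.1.** *Assume A.1–A.4, and let $\xi_k=\min\{\bar\xi,\mu\|F_k\|^\theta\}$. Suppose either that $0<\theta<1$ and $\mu>0$, or that $\theta=1$ and $\mu\ge MK^2$. Then $x_k\to x^*$ and*

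$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{1+\theta}).$$

*For all large $k$, the inner iteration terminates by (2.3) and its first step is accepted.*

*Proof.* The norms $\|F_k\|$ are nonincreasing, so $F_k\to0$ by A.3. Hence for all large $k$,

$$\xi_k\ge MK^2\|F_k\|,\qquad27K\|F_k\|<\underline\Delta,\qquad361\,\xi_k\le\min\{\tfrac12,\sqrt{1-\eta}\}. \tag{5.1}$$

Take such a $k$ with $x_k\in U$. Let $x_k+z$ be a nearest zero of $F$, and put $d=\|z\|$, so that $0<d\le K\|F_k\|$. With $B=J_k$ and $b=-F_k$, assumption A.2 gives

$$b=Bz+w,\qquad\|w\|\le\tfrac12Md^2 .$$

Put $\alpha=\frac12Md$. By (3.3),

$$\delta:=\|z_\alpha\|\le\|N_\alpha z\|+\|w\|/\alpha\le2d .$$

The vector $z_\alpha$ solves (1.2) with radius $\delta$. Its residual has norm $\alpha\delta\le Md^2\le\xi_k\|F_k\|$.

By Theorem 3.1(a), the end point of the GMRES curve satisfies (2.3), and every point that violates (2.3) has squared norm at most $720d^2$. By continuity, the first point $p$ that satisfies (2.3) obeys the same bound. Since $\sqrt{720}\,d<27d<\underline\Delta$, the algorithm returns this point. From A.2,

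$$\|F(x_k+p)\|\le\xi_k\|F_k\|+360Md^2\le361\,\xi_k\|F_k\| . \tag{5.2}$$

By (5.1), the left side of (4.1) is at least $\eta\|F_k\|^2$, so the step is accepted. We have shown that

$$\|F_{k+1}\|\le\tfrac12\|F_k\|,\qquad\|x_{k+1}-x_k\|\le27K\|F_k\| . \tag{5.3}$$

By A.3 there is a large $k_0$ such that the closed ball of radius $54K\|F_{k_0}\|$ about $x_{k_0}$ lies in $U$. By induction, (5.3) holds and $x_k\in U$ for all $k\ge k_0$. The sequence therefore converges, necessarily to $x^*$, and

$$\|x_k-x^*\|\le54K\|F_k\| .$$

Finally, $\|F_k\|=O(\|x_k-x^*\|)$, and (5.2) gives $\|F_{k+1}\|\le361\mu\|F_k\|^{1+\theta}$. These three estimates give the stated order. Q.E.D.
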